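\documentclass[11pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\bP{\mathbf{P}}
\def\bG{\mathbf{G}}
\def\bPhi{\mathbf{\Phi}}
\def\bw{\mathbf{w}}
\def\bp{\mathbf{p}}
\def\be{\mathbf{e}}
\def\one{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{The Largest Speedup from Collaboration in Asynchronous Decentralized Noisy 20 Questions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much faster than a lone agent $M$ identical agents can learn a target with the asynchronous decentralized 20 questions algorithm, when the network and the averaging weights are chosen as well as possible. Speed is measured by the almost sure growth exponent of the belief density at the target. If all agents use the same weight, the speedup is less than $4$ on every network of every size, and this constant is best possible. If the weights may differ, the speedup is unbounded. For error probability $\epsilon$ and large $M$, we prove that the optimal exponent is, up to absolute constant factors,
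\[
\Big(\frac{\ell}{\log M}\Big)^{1/4}\exp\sqrt{\tfrac12\,\ell\log M},\qquad \ell=\log\big(1+(1-2\epsilon)^2\big).
\]
It is attained by a network that circulates beliefs through deep trees and back through relays. The synchronous version of the algorithm never achieves a speedup of $2$. The upper bounds come from testing an eigenvector equation against powers of the eigenvector, and the lower bound from exploring the calls backward in time.
\end{abstract}

\section{Introduction}
Suppose that $M$ agents look for a point $X^*\in[0,1]$ by asking binary questions, and that each answer is wrong with probability $\epsilon$. In the asynchronous algorithm of Tsiligkaridis \cite{T18}, an agent wakes up at random, queries the median of its belief and applies Bayes' rule. It then calls a neighbor, and both adopt a weighted average of their two beliefs. The designer chooses who calls whom, and the weight $\alpha_i$ that each caller $i$ gives to its own belief.

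The reason given in \cite{T18} for collaborating is that it makes the search faster, and simulations there support this. We ask how large the gain can be. When each agent asks one question per unit time, the belief density of an isolated agent at $X^*$ grows with exponent $C(\epsilon)$, the channel capacity. A central controller that asks all the questions obtains $MC(\epsilon)$. We locate the best exponent of the asynchronous algorithm between these two values.

The answer depends on whether the weights are equal. With a common weight $\alpha$, no network has exponent above $\max\{1,2\alpha\}(1-2\epsilon)^2$, which is less than $4C(\epsilon)$. This bound is the exact supremum for every $\alpha\le4/5$, and for any fixed $\alpha<1$ when the noise is strong (Thm.~\ref{thm:common}). With individual weights, the best exponent tends to infinity faster than every power of $\log M$ and more slowly than every power of $M$. We determine it up to an absolute constant factor (Thm.~\ref{thm:main}). Thus identical sensors need different weights if their number is to give more than a constant gain.

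\subsection{Prior Work}
Probabilistic bisection is due to Horstein \cite{Horstein}. Its optimality for entropy loss was proved in \cite{Jedynak} and its geometric convergence in \cite{Waeber}. A centralized multi-agent version appears in \cite{TSH14}, a synchronous decentralized version in \cite{TSH15} (see also the correction \cite{CTH}), and the asynchronous version in \cite{T18}. The exponent that we study is bounded from below in \cite[Lemma 5]{TSH15} and \cite[Lemma 6]{T18}, and, for logarithmic averaging, in \cite[Thm.~1]{TT17}. For identical agents, none of these bounds exceeds $C(\epsilon)$. The recent work \cite{T26} gives error certificates for logarithmic averaging over finitely many hypotheses. We know of no earlier result on the largest exponent over networks and weights. Our proofs do not use the convergence theorems of these papers.

Linear averaging of beliefs comes from non-Bayesian social learning \cite{Jad12}. For finitely many hypotheses and uncontrolled observations, its rate was related to a Lyapunov exponent in \cite{Jad13,Kayaalp}. Our Lemma~\ref{lem:rate} is a routine counterpart, and its lower bounds are close to those of \cite[Sec.~IV-A]{Kayaalp}. With logarithmic averaging and randomly chosen partners, the rate in that setting is a weighted mean of the individual rates \cite{Inan}. Speedups bounded independently of the network are known for rational agents who see only each other's actions \cite{HST}. The mechanism there is different, since our agents exchange whole beliefs.

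Two connections are with evolutionary dynamics. Allen et al.\ \cite{Allen} showed that spatial structure cannot accelerate neutral evolution when all sites reproduce at the same rate. This corresponds to the upper bound in Thm.~\ref{thm:common}(a) at $\alpha=1$, to first order in $(1-2\epsilon)^2$. The layered shape of our extremal network recalls the funnels of \cite{LHN}. Finally, the sharpness proof for a common weight uses the classical second moment argument for multiplicative cascades \cite{KP}.

\section{Notation}
Logarithms are natural. The target $X^*\in[0,1]$ is arbitrary and fixed, and the agents are $\mathcal N=\{1,\dots,M\}$ with $M\ge2$. For $\epsilon\in(0,1/2)$ put
\[
\theta=1-2\epsilon,\qquad \kappa=1+\theta^2\in(1,2),\qquad \ell=\log\kappa .
\]
The capacity of the binary symmetric channel is
\begin{equation}\label{eq:cap}
C(\epsilon)=\tfrac{1+\theta}{2}\log(1+\theta)+\tfrac{1-\theta}{2}\log(1-\theta)=\sum_{k\ge1}\frac{\theta^{2k}}{2k(2k-1)}>\frac{\theta^2}{2}.
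\end{equation}

At time $t\ge0$, agent $i$ holds a density $p_{i,t}$ on $[0,1]$, with distribution function $F_{i,t}$ and median $\hat X_{i,t}$. We write $\bp_t(x)=(p_{i,t}(x))_{i\in\mathcal N}$. A \emph{design} consists of a stochastic matrix $\bP=\{P_{i,j}\}$ with zero diagonal and weights $\alpha_1,\dots,\alpha_M\in(0,1)$. We set $\underline\alpha=\min_i\alpha_i$. The vectors $\be_k$ are the standard basis and $\one$ is the all-ones vector. Powers of vectors and inequalities between vectors are taken entrywise.

\section{The Asynchronous Algorithm}
We use the Poisson clock form of the algorithm in \cite{T18}. Each agent has an independent Poisson clock of rate one, so one unit of time corresponds to one ``effective iteration'' of \cite{T18}. When its clock rings, agent $i$ does the following.
\begin{enumerate}
\item It asks whether $X^*$ is at most its current median. Let $\xi(x)=1+\theta$ for $x$ on the side indicated by the answer, and $\xi(x)=1-\theta$ on the other side. Its Bayesian posterior is $\xi(x)p_i(x)$.
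\item It calls agent $j$ with probability $P_{i,j}$.
\item Both $i$ and $j$ replace their beliefs by
\begin{equation}\label{eq:update}
\alpha_i\,\xi(x)\,p_i(x)+(1-\alpha_i)\,p_j(x).
\end{equation}
\end{enumerate}

The factor $\xi=\xi(X^*)$ depends only on whether the answer is correct. It equals $1\pm\theta$ with probability $(1\pm\theta)/2$, so
\[
\EE\log\xi=C(\epsilon),\qquad \EE\xi=\kappa,\qquad \EE\xi^2=1+3\theta^2 .
\]
The calls $i\to j$ form independent Poisson processes of rates $P_{i,j}$, marked by independent copies of $\xi$. Each call multiplies $\bp_t(X^*)$ by a nonnegative matrix. Let $\bPhi(s,t)$ be the product of these matrices over the calls in $(s,t]$, so that $\bp_t(X^*)=\bPhi(s,t)\bp_s(X^*)$.

\section{Optimal Learning Rate of the Asynchronous Algorithm}
Lemmas \ref{lem:rate} and \ref{lem:meaning} define the learning rate and relate it to localization. Lemmas \ref{lem:power} and \ref{lem:sharp} lead to Thm.~\ref{thm:common}, on restricted weights. Lemmas \ref{lem:upper} and \ref{lem:lower} lead to Thm.~\ref{thm:main}, on arbitrary weights. The lemmas are proved in the appendices.

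\subsection{Assumptions}
The following are in force throughout.

\begin{assumption}[Identical Agents]
The initial beliefs are uniform. Each answer is wrong with probability $\epsilon\in(0,1/2)$, independently of the other errors and of the calls.
\end{assumption}

\begin{assumption}[Connectivity]\label{as:conn}
The undirected graph that joins $i$ and $j$ when $P_{i,j}+P_{j,i}>0$ is connected.
\end{assumption}

Since the weights lie in $(0,1)$, Assumption~\ref{as:conn} is the average strong connectivity of \cite{T18}. Connectivity over intervals of fixed length is not needed.

\subsection{Analysis}
We use one classical fact about random matrices.

\begin{proposition}[Furstenberg and Kesten \cite{FK}]\label{prop:FK}
Let $B_1,B_2,\dots$ be i.i.d.\ square matrices with $\EE\log^+\|B_1\|<\infty$. Then $n^{-1}\log\|B_n\cdots B_1\|$ converges almost surely to the constant $\lim_n n^{-1}\EE\log\|B_n\cdots B_1\|$.
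\end{proposition}

The mean of $\bp_t(X^*)$ evolves with the generator $\bG$ defined by
\begin{equation}\label{eq:G}
\mathbf v^T\bG\mathbf y=\sum_{i,j}P_{i,j}\Big[(v_i+v_j)\big(\kappa\alpha_iy_i+(1-\alpha_i)y_j\big)-v_iy_i-v_jy_j\Big].
\end{equation}
This matrix is irreducible and has nonnegative off-diagonal entries. By the Perron--Frobenius theorem, $\bw^T\bG=\gamma\bw^T$ for a real number $\gamma$ and a strictly positive vector $\bw$, and this property determines $\gamma$. Taking $\mathbf v=\bw$ and $\mathbf y=\one$ in \eqref{eq:G} shows that $\gamma>0$.

\begin{lemma}\label{lem:rate}
There is a constant $\lambda\le\gamma$, depending only on $\epsilon$ and the design, such that
\[
\lim_{t\to\infty}\frac1t\log p_{i,t}(X^*)=\lambda\quad\text{a.s., for all } i\in\mathcal N .
\]
For every $T>0$,
\begin{align}
\lambda&\ge T^{-1}\max_k\EE\log[\bPhi(0,T)]_{k,k},\label{eq:diag}\\
\lambda&\ge T^{-1}\min_k\EE\log\big(\one^T\bPhi(0,T)\be_k\big).\label{eq:col}
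\end{align}
\end{lemma}
\begin{proof} See Appendix A. \end{proof}

We call $\lambda$ the \emph{learning rate}, as in \cite{TT17}, and $\lambda/C(\epsilon)$ the \emph{speedup}. All our lower bounds are proved for $\lambda$ and all our upper bounds for $\gamma$, so the next lemma turns both into statements about the search.

\begin{lemma}\label{lem:meaning}
The following hold almost surely.

(a) Let $\beta<\lambda$. For all large $t$, the set $\{x:p_{i,t}(x)\ge e^{\beta t}\}$ of each agent $i$ contains $X^*$ and has measure at most $e^{-\beta t}$. Moreover, some query made by time $t$ lies within $e^{-\beta t}$ of $X^*$.

(b) Let $\beta>\gamma$. The mass that each $p_{i,t}$ places within $e^{-\beta t}$ of $X^*$ tends to zero, and $\max_i|\hat X_{i,t}-X^*|>e^{-\beta t}$ for arbitrarily large $t$.
\end{lemma}
\begin{proof} See Appendix B. \end{proof}

Our first bound on $\gamma$ does not involve the network.

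\begin{lemma}\label{lem:power}
For every design and every $s>0$,
\begin{equation}\label{eq:power}
\gamma\le\theta^2+\max_i\,\sup_{r>0}\,(\kappa-r^s)(\alpha_ir-1+\alpha_i).
\end{equation}
\end{lemma}
\begin{proof} See Appendix C. \end{proof}

\begin{lemma}\label{lem:sharp}
Let all weights equal $\alpha$, and let each agent call a uniformly chosen neighbor. On the star, $\liminf_{M\to\infty}\lambda\ge\theta^2$ if $\alpha\le1/2$. On the complete graph, $\liminf_{M\to\infty}\lambda\ge2\alpha\theta^2$ if
\begin{equation}\label{eq:L2}
(3\alpha-2)\theta^2<2(1-\alpha).
\end{equation}
\end{lemma}
\begin{proof} See Appendix D. \end{proof}

\begin{theorem}\label{thm:common}
(a) If all weights equal $\alpha$, then for every $M$ and every $\bP$,
\[
\lambda\le\gamma\le\max\{1,2\alpha\}\,\theta^2<4C(\epsilon).
\]
Under \eqref{eq:L2}, and in particular whenever $\alpha\le4/5$, the supremum of $\lambda$ over $M$ and $\bP$ equals $\max\{1,2\alpha\}\theta^2$. No constant smaller than $4$ is valid for all $\alpha$ and $\epsilon$.

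(b) For arbitrary weights, $\lambda\le\gamma\le3\exp\sqrt{\ell\log(1/\underline\alpha)}$.
\end{theorem}

\begin{proof}
(a) If $\alpha=1/2$, then \eqref{eq:G} gives $\one^T\bG=\theta^2\one^T$, so $\gamma=\theta^2$. Otherwise put $r_0=(1-\alpha)/\alpha$. If $\alpha<1/2$, choose $s>0$ with $r_0^s=\kappa$. The two factors in \eqref{eq:power} then change sign at the same point, in opposite directions, so $\gamma\le\theta^2$.

If $\alpha>1/2$, choose $s=\alpha\theta^2/(2\alpha-1)$. The product in \eqref{eq:power} is positive only on the interval $r_0<r<\kappa^{1/s}$, which contains $1$. On this interval, with $r=e^y$, its logarithm is
\[
\log(\kappa-e^{sy})+y+\log\big(\alpha-(1-\alpha)e^{-y}\big).
\]
This function is concave, and its derivative at $y=0$ is $-s/\theta^2+\alpha/(2\alpha-1)=0$. The product is therefore at most $(2\alpha-1)\theta^2$, and $\gamma\le2\alpha\theta^2$.

The comparison with $4C(\epsilon)$ follows from \eqref{eq:cap}, and the value of the supremum from Lemma~\ref{lem:sharp}. For fixed $\alpha\in(1/2,1)$, condition \eqref{eq:L2} holds for small $\theta$, and $2\alpha\theta^2/C(\epsilon)\to4\alpha$ as $\theta\to0$. Letting $\alpha\to1$ shows that $4$ is best possible.

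(b) If both factors in \eqref{eq:power} are positive, then $r<\kappa^{1/s}$ and the product is at most $\kappa^{1+1/s}$. If both are negative, then $r<1/\underline\alpha$ and the product is at most $\underline\alpha^{-s}$. Take $s=\sqrt{\ell/\log(1/\underline\alpha)}$ and use $\theta^2+\kappa<3$.
\end{proof}

By part (b), an unbounded speedup requires agents that give almost no weight to their own beliefs. The next two lemmas show how much such agents can achieve.

\begin{lemma}\label{lem:upper}
For every design and every real $u>1$,
\[
\gamma\le1+2u+\frac{\kappa^u}{u}+M^{1/(2u)} .
\]
\end{lemma}
\begin{proof} See Appendix E. \end{proof}

The matching design is the \emph{relay network} with integer parameters $h,d,n\ge2$. It has a hub and $n$ disjoint branches. A branch is a complete $d$-ary tree with levels $0,\dots,h$, together with one relay for each leaf. The agent at level $0$ is the head of the branch. At least one spare agent is added, to bring the total to $M$. The calls and weights are as follows.
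\begin{center}
\begin{tabular}{lll}
\hline
Agent & Calls & Weight\\
\hline
hub & one fixed spare agent & $1/2$\\
head & the hub & $2^{-h}$\\
levels $1,\dots,h-1$ & its parent & $1-1/h$\\
leaf & its parent or its relay, with probability $1/2$ each & $1/2$\\
relay or spare agent & the hub & $1/M$\\
\hline
\end{tabular}
\end{center}

The idea is as follows. A belief travels from the hub to a relay, then to a leaf, and then up the tree to the hub. Each parent is called so often that the climb takes almost no time, and the climb multiplies the density at $X^*$ by about $\kappa^h$ on average. Only the first two steps are slow. They both take time at most $\delta$ with probability of order $\delta^2$. A circuit of duration $O(\delta)$ should therefore amplify the belief once $\delta^2\kappa^h$ is large, provided that there are enough branches to average out the fluctuations. The small weights let a huge number of relays read the hub without erasing its belief.

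\begin{lemma}\label{lem:lower}
There is an absolute constant $c_0>0$ with the following property. If $h\ge h_0(\epsilon)$ is an integer and
\begin{equation}\label{eq:size}
\log M\ge\tfrac12\ell h^2+h\log h+2h,
\end{equation}
then some relay network with $M$ agents has $\lambda\ge c_0\kappa^{h/2}$.
\end{lemma}
\begin{proof} See Appendix F. \end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let
\[
\Psi(M)=\Big(\frac{\ell}{\log M}\Big)^{1/4}\exp\sqrt{\tfrac12\,\ell\log M}.
\]
There is an absolute constant $c>0$ such that, for every $\epsilon\in(0,1/2)$ and every $M\ge M_0(\epsilon)$,
\[
c\,\Psi(M)\le\sup\lambda\le\sup\gamma\le3\,\Psi(M),
\]
where the suprema are over all designs with $M$ agents.
\end{theorem}

\begin{proof}
Fix $\epsilon$ and let $M$ be large. Put $L=\sqrt{\frac12\ell\log M}$ and $D=\frac12\log(L/\ell)>0$. Then $\log M=2L^2/\ell$ and $e^{L-D}=2^{1/4}\Psi(M)$.

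For the upper bound, apply Lemma~\ref{lem:upper} with $u=(L+D)/\ell$. We have
\[
\frac{\kappa^u}{u}\le\frac{\ell}{L}e^{L+D}=e^{L-D},\qquad
\frac{\log M}{2u}=\frac{L^2}{L+D}=L-D+o(1),
\]
and $1+2u=o(e^{L-D})$. Hence $\gamma\le(2^{5/4}+o(1))\Psi(M)$ uniformly over designs, and $2^{5/4}<3$.

For the lower bound, take $h=\lfloor2(L-D-2)/\ell\rfloor$ and put $x=\ell h/2$. Then $L-D-3\le x\le L-D-2$ and $\frac12\log h\le D+1$. Thus $x+\frac12\log h+1\le L$, and squaring gives $x^2+x\log h+2x\le L^2$. Multiplied by $2/\ell$, this is \eqref{eq:size}. Lemma~\ref{lem:lower} gives a design with $\lambda\ge c_0e^x\ge c_0e^{-3}\Psi(M)$.
\end{proof}

\section{Comparison with Synchronous and Centralized Search}
In each round of the synchronous algorithm of \cite{TSH15}, every agent $i$ asks one question and adopts the belief $a_{i,i}\xi_i(x)p_i(x)+\sum_{j\ne i}a_{i,j}p_j(x)$, where $\{a_{i,j}\}$ is stochastic. At $x=X^*$ the mean update matrix has row sums $1+a_{i,i}\theta^2\le\kappa$, so $\EE p_{i,t}(X^*)\le\kappa^t$. Markov's inequality and the Borel--Cantelli lemma give
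\[
\limsup_{t\to\infty}\frac1t\log p_{i,t}(X^*)\le\ell<\theta^2<2C(\epsilon)\quad\text{a.s.}
\]
By Lemma~\ref{lem:sharp}, asynchronous averaging with $\alpha=1/2$ on a large complete graph already has a higher learning rate than every synchronous design. By Thm.~\ref{thm:main}, the ratio between the best asynchronous rate and the best synchronous rate is unbounded.

The homogeneous experiments of \cite{T18} have $M=20$ and $\epsilon=0.45$. There an isolated agent learns at rate about $0.005$, and a central controller at rate about $0.1$. With a common weight, the asynchronous rate is below $0.02$, and it is at most $0.01$ if $\alpha\le1/2$. These limits remain however many agents are added.

If the error probabilities $\epsilon_i\in(0,1/2]$ differ, our upper bounds on the learning rate hold with $\epsilon=\min_i\epsilon_i$. Indeed, the proof that $\lambda\le\gamma$ uses only that the conditional mean of $\xi$ is at most $\kappa$.

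\section{Conclusion}
We determined the largest gain that collaboration can give in asynchronous decentralized 20 questions. It is a factor of four with a common weight, and it is of order $\Psi(M)/C(\epsilon)$ with individual weights. The constant $c$ in our proof is very small and $\Psi$ grows slowly, so the relay network is an asymptotic construction rather than a practical design. Our upper bounds also limit the convergence of the medians. Our lower bounds concern the belief density, the confidence sets and the closest query of Lemma~\ref{lem:meaning}(a). We have not shown that the current medians converge at rate $\lambda$.

\appendices

\section{Proof of Lemma \ref{lem:rate}}
\begin{proof}
Every update matrix has a positive diagonal and row sums at most $2$. Its nonzero entries are at least some $b\in(0,1)$ that depends only on $\epsilon$ and the weights. A call therefore changes
\[
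\max_ip_{i,t}(X^*)=\|\bPhi(0,t)\|_\infty
\]
by a factor in $[b,2]$. Apply Proposition~\ref{prop:FK} to the matrices $\bPhi(n-1,n)$. Since $[n,n+1]$ contains $o(n)$ calls almost surely, $t^{-1}\log\max_ip_{i,t}(X^*)$ converges almost surely to a finite constant $\lambda$. The law of $\bPhi$ does not depend on $X^*$, so neither does $\lambda$.

The matrix of a call $i\to j$ is positive at both $(i,j)$ and $(j,i)$. By Assumption~\ref{as:conn}, $\bPhi(n-1,n)$ is entrywise positive with positive probability. By the Borel--Cantelli lemma, for all large $t$ the interval $(t-\sqrt t,t]$ contains a unit interval with this property. It also contains only $o(t)$ calls. All entries of $\bPhi(t-\sqrt t,t)$ are then at least $b^{o(t)}$, so $\min_ip_{i,t}(X^*)$ also has exponent $\lambda$.

Fix $x\in[0,1]$. The factor $\xi(x)$ is $2-\xi$ if the query separates $x$ from $X^*$, and $\xi$ otherwise. Its conditional mean given the past and the calling pair is thus at most $\kappa$. By \eqref{eq:G}, the drift of $\bw^T\bp_t(x)$ is at most $\bw^T\bG\bp_t(x)=\gamma\bw^T\bp_t(x)$. Hence
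\begin{equation}\label{eq:super}
e^{-\gamma t}\,\bw^T\bp_t(x)\quad\text{is a nonnegative supermartingale.}
\end{equation}
It is almost surely bounded, and taking $x=X^*$ gives $\lambda\le\gamma$.

By nonnegativity, $[\bPhi(0,nT)]_{k,k}\ge\prod_{m=1}^n[\bPhi((m-1)T,mT)]_{k,k}$. The strong law of large numbers gives \eqref{eq:diag}. Finally, for a positive vector $\mathbf z$, concavity gives
\[
\log(\one^T\bPhi\mathbf z)\ge\log(\one^T\mathbf z)+\sum_k\frac{z_k}{\one^T\mathbf z}\log(\one^T\bPhi\be_k).
\]
Apply this with $\bPhi=\bPhi(mT,(m+1)T)$ and $\mathbf z=\bp_{mT}(X^*)$, which are independent. Take expectations and sum over $m$. Proposition~\ref{prop:FK} then gives \eqref{eq:col}.
\end{proof}

\section{Proof of Lemma \ref{lem:meaning}}
\begin{proof}
(a) The set contains $X^*$ for large $t$ by Lemma~\ref{lem:rate}, and its measure is at most $e^{-\beta t}$ because $p_{i,t}$ integrates to one. The past queries cut $[0,1]$ into intervals on which $p_{i,t}$ is constant. The interval containing $X^*$ has length at most $1/p_{i,t}(X^*)$, and one of its endpoints is a query.

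(b) Let $I_n=\{x\in[0,1]:|x-X^*|\le e^{-\beta n}\}$. Integrate \eqref{eq:super} over $I_n$ and apply the maximal inequality for nonnegative supermartingales. This gives
\[
\PP\Big(\sup_{t\le n+1}\max_i\int_{I_n}p_{i,t}(x)\,dx>\frac1n\Big)=O\big(ne^{-(\beta-\gamma)n}\big).
\]
The first claim follows from the Borel--Cantelli lemma.

Suppose that all medians lie within $e^{-\beta t}$ of $X^*$ for all large $t$. The first claim then gives $F_{i,t}(X^*)\to1/2$ for all $i$. However, writing $F_i$ for the value at $X^*$ just before a call $i\to j$, the value just after it is
\[
\alpha_i\big(F_i\pm\theta\min\{F_i,1-F_i\}\big)+(1-\alpha_i)F_j=\tfrac12\pm\tfrac12\alpha_i\theta+o(1).
\]
There are infinitely many calls, so this is a contradiction.
\end{proof}

\section{Proof of Lemma \ref{lem:power}}
\begin{proof}
Take $\mathbf v=\bw$ and $\mathbf y=\bw^s$ in \eqref{eq:G}. The left side is $\gamma\sum_iw_i^{1+s}$. With $r=w_j/w_i$, the bracket on the right equals $w_i^{1+s}$ times
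\[
(1+r)\big(\kappa\alpha_i+(1-\alpha_i)r^s\big)-1-r^{1+s}
=\theta^2+(\kappa-r^s)(\alpha_ir-1+\alpha_i).
\]
Bound this by the right side of \eqref{eq:power}, use $\sum_jP_{i,j}=1$, and divide by $\sum_iw_i^{1+s}$.
\end{proof}

\section{Proof of Lemma \ref{lem:sharp}}
\begin{proof}
\emph{A branching process.} Start with one particle of mass $1$. Each particle splits at rate $\nu$ into $K\ge2$ particles, whose masses are its own mass multiplied by $\eta_1,\dots,\eta_K$. The vectors $(\eta_m)$ are i.i.d.\ over splits, with entries in a compact subset of $(0,\infty)$. Let $Z_t$ be the total mass, and put $\psi(q)=\nu(\EE\sum_m\eta_m^q-1)$. The expected sum of the $q$th powers of the masses at time $t$ is $e^{\psi(q)t}$. We claim that
\begin{equation}\label{eq:cascade}
\psi(2)<2\psi(1)\quad\Longrightarrow\quad\liminf_{T\to\infty}T^{-1}\EE\log Z_T\ge\psi(1).
\end{equation}

The martingale $W_t=e^{-\psi(1)t}Z_t$ has expected total quadratic variation
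\[
\nu\,\EE\Big(\sum_m\eta_m-1\Big)^2\int_0^\infty e^{(\psi(2)-2\psi(1))t}\,dt<\infty .
\]
Its limit $W_\infty$ therefore has mean one. Conditioning on the first split shows that $\pi=\PP(W_\infty=0)$ satisfies $\pi=\pi^K$. Since $\pi<1$, we get $\pi=0$, and so $T^{-1}\log Z_T\to\psi(1)$ almost surely. Following one line of descent bounds the negative part of $\log Z_T$ by a constant times a Poisson variable of mean $\nu T$. The negative parts of $T^{-1}\log Z_T$, $T\ge1$, are thus uniformly integrable, and Fatou's lemma proves \eqref{eq:cascade}.

\emph{The complete graph.} Regard the positive entries of $\bPhi(0,t)\be_k$ as masses of particles, and call the other agents empty. Each agent calls at rate $1$ and is called at rate $1$. If an agent of mass $y$ calls an empty agent, both receive $\alpha\xi y$. If it is called by an empty agent, both receive $(1-\alpha)y$.

While there are at most $m$ particles, calls between two of them occur at rate $O(m^2/M)$. The branching process has finitely many particles at time $T$. Hence, for fixed $T$ and $M\to\infty$, the total mass $\one^T\bPhi(0,T)\be_k$ converges in law to $Z_T$, for the process with $\nu=K=2$ and
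\[
\psi(1)=2\alpha\theta^2,\qquad\psi(2)=6\alpha^2\theta^2-4\alpha(1-\alpha).
\]
The total mass is at least $b^N$, where $b=\min\{\alpha(1-\theta),1-\alpha\}$ and $N$ is the number of calls involving $k$. This number is Poisson with mean $2T$, so Fatou's lemma applies again. By \eqref{eq:col}, $\liminf_M\lambda\ge T^{-1}\EE\log Z_T$. The condition $\psi(2)<2\psi(1)$ is exactly \eqref{eq:L2}, so \eqref{eq:cascade} gives the claim.

\emph{The star.} Fix $K\ge2$, and first let $k$ be a leaf. When a leaf of mass $y$ calls the empty center, both receive $\alpha\xi y$. If the next $K-1$ calls come from empty leaves, they receive $\alpha(1-\alpha)^m\xi y$ for $m=1,\dots,K-1$. After these calls, reset the mass of the center to zero. By nonnegativity, this can only decrease all later masses.

This description fails only if the center calls an occupied leaf, or if one of the $K-1$ calls after a split is made by the center or by an occupied leaf. While the number of particles is bounded, these events have probability $O(1/M)$ on $[0,T]$, and the $K-1$ calls take expected time $O(1/M)$. The reduced total mass therefore converges in law to $Z_T$, for the process with $\nu=1$ and multipliers $\alpha(1-\alpha)^m\xi$, $0\le m<K$. If $k$ is the center, reset it after the first call. The limit in law is then $(1-\alpha)Z_T$.

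In both cases, following a single leaf shows that the true total mass is at least $b^{N+1}$, with $N$ dominated by a Poisson variable of mean $2T$. So \eqref{eq:col} and Fatou's lemma give
\[
\liminf_{M\to\infty}\lambda\ge T^{-1}\big(\EE\log Z_T+\log(1-\alpha)\big).
\]
Here $\psi(1)=\theta^2-\kappa(1-\alpha)^K$, and for $\alpha\le1/2$,
\[
\psi(2)\le(1+3\theta^2)\frac{\alpha}{2-\alpha}-1\le\theta^2-\frac23 .
\]
Thus \eqref{eq:cascade} applies for large $K$. Let $T\to\infty$ and then $K\to\infty$.
\end{proof}

\section{Proof of Lemma \ref{lem:upper}}
\begin{proof}
Put $g=\gamma-1$. We may assume that $g\ge2u$. Define
\[
\sigma_k=\sum_i\alpha_iP_{i,k},\qquad f_k=\kappa\alpha_k[\bP\bw]_k .
\]
Equation \eqref{eq:G} with $\mathbf v=\bw$ and $\mathbf y=\be_k$ reads
\[
(\gamma+1-\kappa\alpha_k+\sigma_k)w_k=f_k+\sum_iP_{i,k}(1-\alpha_i)w_i .
\]
Since $\kappa\alpha_k\le2$, it follows that $(g+\sigma_k)w_k\le f_k+[\bP^T\bw]_k$. In particular $\bw\le(\mathbf f+\bP^T\bw)/g$. Substituting the second inequality into the right side of the first gives
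\begin{equation}\label{eq:twostep}
(g+\sigma_k)w_k\le f_k+\frac1g[\bP^T\mathbf f]_k+\frac1g[(\bP^T)^2\bw]_k .
\end{equation}

Define $q$ by $1/q+1/u=1$, normalize $\sum_kw_k^q=1$, and put
\[
\tau=\sum_k\sigma_kw_k^q=\sum_{i,j}\alpha_iP_{i,j}w_j^q .
\]
Multiply \eqref{eq:twostep} by $w_k^{q-1}$ and sum over $k$. The left side becomes $g+\tau$. We bound the three sums on the right.

For the first, H\"older's inequality with $(q-1)u=q$, followed by Young's inequality, gives
\[
\kappa\sum_{i,j}\alpha_iP_{i,j}w_i^{q-1}w_j\le\kappa\Big(\sum_i\alpha_iw_i^q\Big)^{1/u}\tau^{1/q}\le\kappa\tau^{1/q}\le\frac{\kappa^u}{u}+\frac\tau q .
\]
For the second, Jensen's inequality gives $\bP\bw\le(\bP\bw^q)^{1/q}$ and $\bP\bw^{q-1}\le(\bP\bw^q)^{1/u}$. As $g\ge2u\ge\kappa u$,
\[
\frac\kappa g\sum_i\alpha_i[\bP\bw]_i[\bP\bw^{q-1}]_i\le\frac\kappa g\sum_i\alpha_i[\bP\bw^q]_i=\frac{\kappa\tau}{g}\le\frac\tau u .
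\]
For the third, use $w_k\le1$ and $\bP\one=\one$:
\[
\frac1g\sum_kw_k^{q-1}[(\bP^T)^2\bw]_k\le\frac1g\sum_kw_k\le\frac{M^{1/u}}{g}.
\]

When these bounds are added, the terms in $\tau$ cancel, leaving $g\le\kappa^u/u+M^{1/u}/g$. Either $g\le M^{1/(2u)}$, or the last term is at most $M^{1/(2u)}$. In both cases $g\le\kappa^u/u+M^{1/(2u)}$.
\end{proof}

\section{Proof of Lemma \ref{lem:lower}}
\begin{proof}
\emph{Parameters.} Put
\[
\delta=e^{23}\kappa^{-h/2},\qquad d=\lceil4h/\delta\rceil,\qquad n=\lceil2^h/\delta\rceil .
\]
For $h\ge h_0(\epsilon)$ we have $4\delta(2+\log(1/\epsilon))\le1$, $d\le h\kappa^{h/2}$ and $n\le2^h\kappa^{h/2}$. In particular $\delta\le1$. A branch has at most $3d^h$ agents, and by \eqref{eq:size},
\[
3nd^h+2\le5(2\sqrt\kappa)^h\,h^h\,\kappa^{h^2/2}\le M .
\]
So the relay network with these parameters and $M$ agents exists. It satisfies Assumption~\ref{as:conn}. Let $o$ be the hub and $H=[\bPhi(0,4\delta)]_{o,o}$. We show that $\EE\log H\ge1$. Then \eqref{eq:diag} gives $\lambda\ge1/(4\delta)$, which is the lemma with $c_0=e^{-23}/4$.

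Expanding the matrix product writes $H$ as a sum of nonnegative weights of paths that start at $o$ at time $0$ and end at $o$ at time $4\delta$. At a call $i\to j$, a path at $i$ continues at either $i$ or $j$ with factor $\alpha_i\xi$. A path at $j$ continues at either $i$ or $j$ with factor $1-\alpha_i$. A path at any other agent stays there with factor $1$. We keep the constant path and at most one path through each branch.

\emph{The constant path.} Let $\Pi$ be the weight of the path that stays at $o$. Its factors are $1-2^{-h}$ at calls by heads, $1-1/M$ at calls by relays and spare agents, and $\xi/2\in[\epsilon,1]$ at calls by the hub. All are at most $1$. We have $n2^{-h}\delta\le2$, and $-\log(1-x)\le2x$ for $0\le x\le1/2$. Therefore
\begin{equation}\label{eq:Pi}
-\EE\log\Pi\le4\delta\big(2n2^{-h}+2+\log(1/\epsilon)\big)\le17 .
\end{equation}

\emph{A path through a branch.} Extend the call processes to negative times. Fix a branch with head $v_0$, and explore its calls backward from time $4\delta$, stopping if a requirement fails. The time-reversed call processes are again independent Poisson processes. By their strong Markov property, the probability bounds below hold conditionally on the earlier steps.
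\begin{enumerate}
\item Let $t_0$ be the time of the last call made by $v_0$ before $4\delta$. Require $4\delta-t_0<\delta$. This has probability $1-e^{-\delta}\ge\delta/2$.

\item For $k=1,\dots,h$, let $t_k$ be the time of the last call involving $v_{k-1}$ strictly before $t_{k-1}$. Require that it was made by a child of $v_{k-1}$, and call this child $v_k$. Require also that $t_0-t_h\le\delta$.

The agent $v_{k-1}$ calls at rate $1$. It is called only by its children, at total rate at least $d/2$. So all $h$ calls come from children with probability at least $1-2h/d\ge1/2$. Given this, each gap is exponential with mean at most $2/d$, and their sum has mean at most $\delta/2$. By Markov's inequality, the whole step succeeds with probability at least $1/4$.

\item Let $t_{h+1}$ be the time of the last call involving the leaf $v_h$ strictly before $t_h$. Require that it is a call to its relay, and that $t_h-t_{h+1}\le\delta$. Nobody calls a leaf, so this has probability $\frac12(1-e^{-\delta})\ge\delta/4$.

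\item Let $t_{h+2}$ be the time of the last call involving that relay strictly before $t_{h+1}$. Require that it is a call to the hub, and that $t_{h+1}-t_{h+2}\le\delta$. The relay calls at rate $1$ and is called at rate $1/2$, so this has probability $\frac23(1-e^{-3\delta/2})\ge\delta/2$.
\end{enumerate}
Let $E$ be the event that all requirements hold. Then $\PP(E)\ge\delta^3/64$, and $t_{h+2}>0$ on $E$.

On $E$, consider the following path. It stays at the hub until $t_{h+2}$ and then moves to the relay. It moves to $v_h$ at $t_{h+1}$, and from $v_k$ to $v_{k-1}$ at $t_k$ for $k=h,\dots,1$. It returns to the hub at $t_0$ and stays there.

By the choice of the times, no call involves the current agent between two consecutive moves. The factors collected while the path stays at the hub are among those of $\Pi$, so their product is at least $\Pi$. Let $\xi_k$ be the mark of the call at $t_k$. The moves contribute
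\[
\Big(1-\frac1M\Big)\cdot\frac12\cdot\frac{\xi_h}{2}\cdot\prod_{k=1}^{h-1}\Big[\Big(1-\frac1h\Big)\xi_k\Big]\cdot2^{-h}\xi_0\ \ge\ \frac{2^{-h}}{8e}\prod_{k=0}^h\xi_k .
\]
Define $U=\frac1{22}\,2^{-h}\prod_{k=0}^h\xi_k$ on $E$, and $U=0$ otherwise. Since $8e<22$, the branch contributes at least $\Pi U$ to $H$. We have $0\le U\le1$, because $\xi_k\le2$. The marks are independent of the calls, so
\[
\EE U\ge2^{-h}\delta^3\kappa^h/1408 .
\]

\emph{Summing over branches.} No agent outside a branch ever calls into it. Hence $U$ depends only on the marked calls made by the agents of its own branch, and the variables $U_1,\dots,U_n$ of the $n$ branches are independent. Their sum $S$ has mean
\[
\mu\ge\delta^2\kappa^h/1408=e^{46}/1408\ge2e^{36}
\]
and variance at most $\mu$. Chebyshev's inequality gives $\PP(S\ge\mu/2)\ge1-4/\mu\ge1/2$, so $\EE\log(1+S)\ge18$.

The paths that we kept are distinct, so $H\ge\Pi(1+S)$. Together with \eqref{eq:Pi}, this gives
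\[
\EE\log H\ge\EE\log\Pi+\EE\log(1+S)\ge1 .\qedhere
\]
\end{proof}

\end{document}
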